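# Random Best Responses in Player-specific Congestion Games: Polynomial Convergence on Type Graphs with One Cycle, and an Exponential Lower Bound with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random best response dynamics in player-specific singleton congestion games. Ackermann and Röglin bounded its convergence time by $O(n^2)$ when the $n$ players are the edges of a tree or of a circle. We prove polynomial bounds on the expected convergence time, with larger exponents, for two much wider classes of games.

In the first class, every player has two resources and arbitrary increasing delay functions. The *type graph*, which has one edge for each group of players with identical preferences, has at most one cycle per component. In the second class, the strategy spaces are arbitrary, and the players follow common strictly increasing delay functions but break ties in player-specific ways. This class contains all games in which every delay is within $1/2$ of the congestion.

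Both limits are sharp. We construct games with four resources, five types and two cycles in the type graph in which the dynamics, from a suitable initial state, takes $2^{\Omega(n)}$ steps with high probability. After adding players with a single strategy, all delays can be chosen within $1/2+\varepsilon$ of the congestion.

## 1 Introduction

In a player-specific singleton congestion game, every player selects one resource and evaluates its congestion with a delay function of her own. Milchtaich [11] showed that best responses can cycle in such games, and that a pure Nash equilibrium can nevertheless be reached from every state. Hence the *random best response dynamics*, which in each step activates a uniformly random unsatisfied player, terminates almost surely. We ask for which games it terminates quickly.

Ackermann and Röglin [1] studied this question for players with two resources, who can be drawn as the edges of a graph. They showed that best responses cannot cycle on trees. Their main theorem states that on a circle the expected number of steps is $O(n^2)$. For general games they conjectured a super-polynomial lower bound. Their analysis of circles reduces the only case with cycles in the transition graph to a symmetric random walk on a line. This reduction is no longer available when a tree is attached to the circle or an edge is shared by several players.

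We develop a method that does not depend on the topology, and obtain the following results.

* **Player-specific ties (Theorem 5).** Suppose that the players follow common strictly increasing delay functions, except that each player resolves ties in her own way, possibly differently at each congestion. Then the expected convergence time is polynomial for arbitrary strategy spaces. This extends the circle theorem to all graphs in the following sense. A circle game either has a player with a dominant strategy, and then is acyclic [1], or it belongs to this class.
* **One cycle (Theorem 6).** Suppose that every player has two resources, and merge players with identical preferences into one edge. If every component of the resulting graph has at most one cycle, then the expected convergence time is polynomial for arbitrary increasing delay functions. Thus we may attach arbitrary trees to a circle and replicate every player arbitrarily often.
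* **Two cycles (Theorem 8).** With two cycles, the convergence time from a suitable initial state can be $2^{\Omega(n)}$, already with four resources and five types of players. After adding players with a single strategy, all delays in these games are within $1/2+\varepsilon$ of the congestion, whereas Theorem 5 covers deviations up to $1/2$.

The third result implies the conjecture from [1]. Its purpose here is to show that neither upper bound survives the next relaxation of its hypothesis. We have not optimized the exponents in our upper bounds, and for a plain circle the bound from [1] remains the better one.

Both upper bounds rest on one observation. We sort the moves into layers. As long as no player can descend to a lower layer, moves in different layers commute. The random schedule therefore shifts the layers against each other in time. They cannot be shifted far, because some player has to move in two layers in a fixed order. So after polynomially many steps in expectation, some player can descend.

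### 1.1 Definitions and Notations

A game has $n$ players. Player $i$ has a nonempty set $\Sigma_i$ of resources and a strictly increasing real delay function $d^i_r$ for each $r\in\Sigma_i$. A state $S$ assigns a resource to every player, and $n_r(S)$ is the number of players on $r$.

A *slot* is a pair $(r,k)$ where $k\ge1$ is at most the number of players $i$ with $r\in\Sigma_i$. The number of slots is $\sigma=\sum_i|\Sigma_i|$. We write $d^i(r,k)=d^i_r(k)$. As in [1], no player assigns the same delay to two slots.

A player on $r$ *holds* the slot $(r,n_r(S))$. She is *offered* the slots $(s,n_s(S)+1)$ for $s\in\Sigma_i\setminus\{r\}$. She is *unsatisfied* if she prefers an offered slot to the one she holds. Her best response, or *move*, then takes her to the best offered slot. A state without unsatisfied players is a *Nash equilibrium*. The *convergence time* is the number of moves of the random best response dynamics until an equilibrium is reached.

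Two players have the same *type* if they have the same resources and order the slots of these resources in the same way. If every player has two resources, the *type graph* is the multigraph with a node for each resource and an edge for each type. Two parallel edges count as a cycle.

### 1.2 Related Work

Games with common delay functions have a potential function by Rosenthal [12]. In the singleton case, Ieong et al. [6] bound all best response sequences polynomially by replacing delays with their ranks. Potential functions are also known for player-specific linear delays without offsets [4] and for common delays combined with player-specific constants [9]. Best responses cannot cycle if there are only two resources [11]. In contrast, both of our classes contain games in which best responses cycle. Milchtaich's existence theorem was extended to matroid strategy spaces in [2].

The closest work is [1], from which we take two ideas. The first is that the preferences on a tree can be represented by common delay functions. The second is that slow convergence should come from gadgets which create new overloaded and underloaded resources. Our lower bound construction differs from the one simulated there.

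Our shifting argument is in the spirit of the Mermin–Wagner theorem [10], and we carry it out with canonical paths [7]. The lower bound uses two standard tools: averaging by means of a Poisson equation [3] and an exponential drift estimate [5]. See [8] for exit times of general two-scale processes. We prove everything that we need from these techniques.

## 2 A Framework to Analyze the Convergence Time

A *layering* is a map $\lambda$ from the slots to $\{1,\dots,q\}$ such that, for every player $i$ and all slots $p,p'$ of her resources,
$$\lambda(p)<\lambda(p')\quad\Longrightarrow\quad d^i(p)<d^i(p').$$
In particular, $\lambda(r,k)$ is non-decreasing in $k$. The layer of a player is the layer of the slot she holds.

A move never leads to a higher layer. We call it *level* if it stays within a layer, and *descending* otherwise. A sequence of consecutive moves is *unmixed* if all its moves are level and no player moves in two different layers. Different players may use different layers.

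**Theorem 1.** *Suppose that a game has a layering with $q$ layers in which every unmixed sequence has length at most $L$, where $L\ge1$ is an integer. Then the expected convergence time from every initial state is $O(n^6qL^4)$.*

We call a state *calm* if no player is offered a slot in a lower layer than her own. We call it *open* if it is calm and not an equilibrium. All moves from calm states are level. The main task is to show that the dynamics does not stay in open states for long.

### 2.1 Moves in Different Layers Commute

**Lemma 2.** *Let $S$ and $S'$ be calm states such that $S'$ arises from $S$ by a level move in layer $\kappa$. For every layer $\mu\ne\kappa$, the unsatisfied players in layer $\mu$ are the same in $S$ and $S'$, and they have the same best responses in both states.*

*Proof.* Let the move lead from $r$ to $s$, so that
$$\lambda(r,n_r(S))=\kappa=\lambda(s,n_s(S)+1).$$
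We do not use that the move is improving. The situation is therefore symmetric in $S$ and $S'$, and it suffices to consider a player $j$ who is unsatisfied and in layer $\mu$ in $S$. Her best offer in $S$ lies in layer $\mu$.

Player $j$ is not on $r$, since $\mu\neq\kappa$. Suppose that she is on $s$. Then $\mu<\kappa$, and in $S'$ she is in layer $\kappa$. No resource other than $s$ has gained a player, so in $S'$ she is still offered a slot in a layer at most $\mu$. This contradicts the calmness of $S'$. Hence $j$ is on neither $r$ nor $s$, and she holds the same slot in both states.

If $s\in\Sigma_j$, she is offered a slot of layer $\kappa$ on $s$ in $S$. Calmness gives $\kappa>\mu$, so her offers on $s$ in both states lie above layer $\mu$. If $r\in\Sigma_j$, she is offered a slot of layer $\kappa$ on $r$ in $S'$, and the same conclusion holds for $r$. All her other offers are unchanged. ∎

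### 2.2 Leaving the Open States

**Lemma 3.** *Under the assumptions of Theorem 1, the expected number of moves from any open state until the first state that is not open is $O(n^4L^4)$.*

To prove this, we generate the dynamics in a particular way. Let
$$W=64nL,\qquad K=W^2,\qquad T=2K+W.$$
We make the following choices independently and uniformly at random:

* a color, red or blue, for every layer;
* two infinite sequences of players, a red one and a blue one;
* a word $w\in\{\text{red},\text{blue}\}^T$.

The *run* of $w$ starts in the given open state and has $T$ *ticks*. If $w_t$ is the $j$-th red letter of $w$, then the $j$-th red *call* is made at tick $t$. It addresses the $j$-th player of the red sequence. It *succeeds* if this player is unsatisfied and her layer is red, and in this case she moves. Blue calls are defined in the same way.

Given the coloring and the past, each unsatisfied player moves at the next tick with probability $1/(2n)$. Thus the run is the random best response dynamics with idle ticks inserted. Moreover, its sequence of states is independent of the coloring.

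Let $\tau(w)$ be the first tick after which the state is not open. We call the run *good* if there is no such tick. In the next lemma, the coloring and the two player sequences are fixed.

**Lemma 4.** *Suppose that the run of $w$ is good, and let $w'$ arise from $w$ by exchanging the letters at positions $t$ and $t+1$. Then either $\tau(w')=t$, or all of the following hold: the run of $w'$ is good, the same calls succeed in both runs, and the successful calls to each player occur in the same order.*

*Proof.* We may assume that the two letters differ. Let $S$ be the state before tick $t$, and let $\alpha$ and $\beta$ be the calls at ticks $t$ and $t+1$ in the run of $w$. Write $S\alpha$ for the state obtained from $S$ by the call $\alpha$. The states $S$, $S\alpha$ and $S\alpha\beta$ are open.

If $S\beta$ is not open, then $\tau(w')=t$. Otherwise, Lemma 2 applies to $S$ and $S\alpha$, and also to $S$ and $S\beta$, whenever these states differ. The two calls have different colors. Hence $\beta$ has the same effect in $S$ as in $S\alpha$, and $\alpha$ has the same effect in $S$ as in $S\beta$. If both succeed, they address different players, because a player has only one layer in $S$. Therefore $S\beta\alpha=S\alpha\beta$, and the runs agree from then on. ∎

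*Proof of Lemma 3.* Let $\xi$ be the probability that the run of $w$ is not good. We show that $\xi=\Omega(1/T)$, so we may assume $\xi\le1/4$.

Fix a sequence of adjacent transpositions that reverses a word of length $T$ and uses each position at most $T$ times. For example, move the last letter to the front, then the new last letter to the second position, and so on. Let $w=w^0,w^1,\dots,w^m$ be the resulting words, and let $t_l$ be the position of the $l$-th transposition. Let $B$ be the event that at least one of their runs is not good.

Every $w^l$ is uniformly distributed and independent of the coloring and the player sequences. Applying Lemma 4 to the first run that is not good, we obtain
$$\Pr[B]\le \xi+\sum_{l=1}^m\Pr[\tau(w^l)=t_l]\le \xi+T\sum_{t=1}^T\Pr[\tau(w)=t]=(T+1)\xi. \tag{1}$$

Next we bound $\Pr[B]$ from below. Call the ticks $K+1,\dots,K+W$ the *window*. In an open state, a tick produces a move with probability at least $1/(2n)$. So, starting from tick $K$, the expected number of ticks until $L+1$ moves have been made or the state is not open is at most $2n(L+1)\le W/16$.

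By Markov's inequality, with probability at least $1-\xi-1/16\ge 11/16$, all states up to the end of the window are open and the window contains more than $L$ moves. These moves are level, and they do not form an unmixed sequence. Hence some player makes two of them in different layers. Select the lexicographically first such pair of ticks. This selection depends only on the sequence of states, so the two layers have different colors with conditional probability $1/2$.

Let $\rho$ be the number of red letters among the first $K$ letters of $w$. By Chebyshev's inequality, $|\rho-K/2|>2W$ has probability at most $1/16$. Consequently, the following event $E$ has probability at least $11/32-1/16>1/4$:

> $|\rho-K/2|\le2W$, and the selected pair exists and consists of a red and a blue call.

On $E$, let these be the $i$-th red call and the $j$-th blue call. Then
$$\rho<i\le\rho+W,\qquad K-\rho<j\le K-\rho+W.$$

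Let $\rho'$ be the number of red letters among the last $K$ letters of $w$, which are the first $K$ letters of $w^m$. It is independent of $E$ and of the order of the two selected calls.

* If $\rho'\ge K/2+3W$, then $\rho'\ge\rho+W$. The first $K$ ticks of $w^m$ then contain the red call but not the blue one.
* If $\rho'\le K/2-3W$, they contain the blue call but not the red one.

Since $K=W^2$ and $W\ge64$, the central limit theorem shows that each of these cases has probability at least an absolute constant $\delta>0$. So with probability at least $\delta/4$, two successful calls to the same player in the run of $w$ are made in the opposite order in the run of $w^m$. By Lemma 4, this implies $B$. Now (1) gives $\xi\ge\delta/(4(T+1))$.

This bound holds for every open initial state. By the Markov property, the expected number of ticks until the state is not open is $O(T^2)=O(n^4L^4)$. ∎

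*Proof of Theorem 1.* The sum $\sum_r\sum_{k\le n_r(S)}\lambda(r,k)$ lies between $0$ and $nq$. Level moves preserve it and descending moves decrease it. Hence there are at most $nq$ descending moves.

In a state that is not calm, the best response of at least one player is descending, and she is selected with probability at least $1/n$. So the expected number of moves from states that are not calm is at most $n^2q$.

Every maximal stretch of moves from open states begins either in the initial state or after a move from a state that is not calm. By Lemma 3, each stretch has conditional expected length $O(n^4L^4)$. ∎

## 3 Congestion Games with Player-specific Ties

In this section, the strategy spaces are arbitrary.

**Theorem 5.** *Suppose that there are strictly increasing functions $c_r$ such that, for every player $i$ and all slots $(r,k)$ and $(s,l)$ of her resources,*
$$c_r(k)<c_s(l)\quad\Longrightarrow\quad d^i_r(k)<d^i_s(l).$$
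*Then the expected convergence time from every initial state is $O(n^6\sigma^5)$. In particular, this holds if $|d^i_r(k)-k|\le1/2$ for all $i$, $r$ and $k$.*

*Proof.* Let the layer of $(r,k)$ be the rank of $c_r(k)$ among the distinct values that the functions $c_r$ take on slots. This is a layering with $q\le\sigma$, and every layer contains at most one slot of each resource.

In an unmixed sequence, each move of player $i$ therefore starts in the slot in which her previous move ended, and it leads to a slot that she prefers. So she moves fewer than $|\Sigma_i|$ times. We apply Theorem 1 with $L=\sigma$.

For the last statement, take $c_r(k)=k$. If $k<l$, then $d^i_r(k)\le k+1/2\le d^i_s(l)$, and equality of the two delays is excluded by assumption. ∎

On a circle, every player without a dominant strategy satisfies the hypothesis with $c_r(k)=k$. These are the types $2$, $2'$, $3$ and $3'$ of [1].

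## 4 Player-specific Congestion Games on Graphs with One Cycle

**Theorem 6.** *Suppose that every player has two resources and that every component of the type graph contains at most one cycle. Then the expected convergence time from every initial state is $O(n^{19})$.*

We derive this from a statement that allows larger strategy spaces. A *common order* is a bijection $c$ from the slots to $\{1,\dots,\sigma\}$ such that $c(r,k)$ increases with $k$. A player is *regular* if she orders the slots of her resources as $c$ does.

**Lemma 7.** *Suppose that all players are regular with respect to some common order, except for the players of one type, which has two resources. Then the expected convergence time from every initial state is $O(n^{10}\sigma^9)$.*

*Proof.* Call the players of that type *exceptional*. Let $u$ and $v$ be their resources, and let $d$ be the delay function of one of them.

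*The layering.* An *inversion* is a pair $(p,p')$ of slots of $u$ and $v$ with $c(p)<c(p')$ and $d(p)>d(p')$. The two slots of an inversion belong to different resources. Its *span* is the real interval $[c(p),c(p')]$.

Consider the union of all spans and the points $1,\dots,\sigma$. Number its connected components from left to right, and let $\lambda(p)$ be the number of the component containing $c(p)$. Regular players respect $\lambda$. So do exceptional players, since no inversion connects two components. Thus $\lambda$ is a layering with $q\le\sigma$.

We claim that, within one layer, the first slots of all inversions belong to the same resource. Otherwise there are inversions $(p,p')$ and $(s,s')$ with intersecting spans such that $p,s'$ belong to $u$ and $p',s$ belong to $v$. Then $c(p)\le c(s')$ and $c(s)\le c(p')$. This yields the contradiction
$$d(p)\le d(s')<d(s)\le d(p')<d(p).$$

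*Moves within one layer.* Fix a layer with more than one slot, and name the two resources so that its inversions start on $u$. We give a level move in this layer the *weight* $0$ if the player is regular. The move of an exceptional player has weight $+1$ if it leads from $u$ to $v$, and weight $-1$ otherwise.

For $1\le j\le\sigma$, let $\varphi(j)$ be the maximum of $j$ and all values $c(p')$ for which $(p,p')$ is an inversion of this layer with $c(p)\le j$. For slots $p$ of $u$ and $p'$ of $v$ in this layer, we have
$$d(p)>d(p')\iff c(p')\le\varphi(c(p)). \tag{2}$$
The implication from left to right follows from the definition. For the converse there are two cases. If $c(p')<c(p)$, then $d(p)>d(p')$, since no inversion of the layer starts on $v$. Otherwise there is an inversion $(p_1,p_1')$ of the layer with $c(p_1)\le c(p)$ and $c(p_1')\ge c(p')$. Then $d(p)\ge d(p_1)>d(p_1')\ge d(p')$.

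Set $\psi(j)=\varphi(j)+j/(\sigma+1)$. Extend $\psi$ to $\mathbb R$ by linear interpolation, with slope one outside $[1,\sigma]$. Then $\psi$ is an increasing bijection of $\mathbb R$ with $\psi(z)>z$ for all $z$, and $\varphi(j)<\psi(j)<\varphi(j)+1$.

By (2), every level move of weight $e$ from a slot $p$ to a slot $p'$ of this layer satisfies
$$c(p')<\psi^{e}(c(p)),$$
where $\psi^e$ denotes the $e$-th iterate. Consider a nonempty closed walk on the slots of the layer whose steps are level moves, with total weight $e$. Composing the inequalities gives $z<\psi^e(z)$ for some $z$. Hence every such closed walk has weight at least $1$.

*Unmixed sequences.* Consider an unmixed sequence of length $\ell$. Put a pebble on each of the $n$ slots $(r,k)$ with $k\le n_r(S)$, where $S$ is the first state. Every move carries one pebble from the held slot to the offered slot, and no pebble leaves its layer.

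The walk of a pebble with $\ell'$ steps decomposes into closed walks with at most $\sigma$ steps each and a path with fewer than $\sigma$ steps. Its weight is therefore at least $(\ell'/\sigma-1)-\sigma$. Summing over the pebbles, the total weight of the sequence is at least $\ell/\sigma-n(\sigma+1)$.

On the other hand, every exceptional player moves in a single layer and alternates between $u$ and $v$. She thus contributes at most $1$ to the total weight. It follows that $\ell\le n\sigma(\sigma+2)$, and Theorem 1 gives the claim. ∎

*Proof of Theorem 6.* The moves within one component form the random best response dynamics of that component. So we may assume that the type graph is connected. Choose a spanning tree. At most one type is not an edge of it.

As in [1], we build a common order for which all types in the tree are regular. Start with the slots of one resource and add the other resources one leaf at a time. When a leaf $s$ is attached to $r$, insert the slots of $s$ into the current order so that they interleave with the slots of $r$ as the connecting type prescribes. This does not change the order of the earlier slots. Now Lemma 7 applies with $\sigma=2n$. ∎

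## 5 Player-specific Congestion Games on Graphs with Two Cycles

**Theorem 8.** *There is an infinite family of games with four resources, five types and two resources per player, together with initial states, such that the convergence time is $2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$. The type graph is a path with three edges, two of which are doubled.*

*For every $\varepsilon>0$, the same lower bound holds for games with four resources in which every player has at most two resources and $|d^i_r(k)-k|\le1/2+\varepsilon$ for all $i$, $r$ and $k$.*

We first describe the games. In them, the congestions stay within a bounded range and change quickly, while the fraction of each type on each resource changes slowly. We then analyze the congestions with these fractions frozen. Finally, we show that the fractions drift away from the values at which an equilibrium is possible.

### 5.1 Our Construction

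Let $a\ge1$ and $R\ge2a$ be integer constants, to be chosen in Lemmas 10 and 11. Let $N$ be a large multiple of $a$. The resources are $r_1,\dots,r_4$. Every type has a *home* resource, an *other* resource and a *target*. A player on her other resource is *away*.

| type | home | other | target | initially at home | initially away |
|---|---|---|---|---|---|
| $A_1$ | $r_1$ | $r_2$ | 1 | $RN$ | 0 |
| $A_2$ | $r_2$ | $r_1$ | 1 | $RN$ | 0 |
| $B_1$ | $r_2$ | $r_3$ | 2 | 0 | $15N$ |
| $B_2$ | $r_3$ | $r_2$ | 2 | 0 | $15N$ |
| $C$ | $r_3$ | $r_4$ | 1 | $N/a$ | $N$ |

Thus $n=\Theta(N)$. The *height* of $r_j$ is $h_j=n_{r_j}-b_j$, where the numbers $b_j$ are chosen so that initially $h=(1,0,2,3)$.

Let $b=\max_j b_j$, and assume without loss of generality that $\varepsilon<1/4$. The delay of a resource is $b$ plus the following function of its height $k$.

| target | resource | $k=1$ | $k=2$ | $k=3$ | any other $k$ |
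|---|---|---|---|---|---|
| 1 | home | $1-\varepsilon$ | $5/2+\varepsilon$ | $3$ | $k+\varepsilon$ |
| 1 | other | $1$ | $2$ | $5/2$ | $k$ |
| 2 | home | $1$ | $3/2-\varepsilon$ | $3+\varepsilon$ | $k+\varepsilon$ |
| 2 | other | $3/2$ | $2$ | $3$ | $k$ |

For the second part of the theorem, we add to each $r_j$ another $b-b_j$ players who can use only this resource and have delay equal to the congestion. We then replace every $b_j$ by $b$. This does not affect the dynamics, and afterwards all delays are within $1/2+\varepsilon$ of the congestion. So it suffices to prove the first part.

As long as all heights lie in $\{0,1,2,3\}$, the table gives the following rules.

* A player at home is unsatisfied if and only if the height of her home exceeds her target and the height of her other resource is at most $2$.
* A player who is away is unsatisfied if and only if the height of her home is below her target and the height of her other resource is at least $1$.

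Consequently, the height vector always stays in
$$H=\{h\in\{0,1,2,3\}^4: h_1+h_2+h_3+h_4=6\}.$$

Let $X$ be the number of players of types $A_1$ and $A_2$ at home. Let $Y$ be the number of players of types $B_1$ and $B_2$ who are away. Set $x=X/(2N)$ and $y=Y/(2N)$. Initially $x=R$ and $y=15$.

Counting the players on $r_1$ shows that the numbers of $A_1$-players and of $A_2$-players at home differ by $|h_1-1|$. Counting those on $r_1$ and $r_2$ shows that the numbers of $B_1$-players and of $B_2$-players who are away differ by $|h_1+h_2-1|$. The number of $C$-players who are away is $N+h_4-3$.

Hence the possible moves are the following, where $i\to j$ denotes a move from $r_i$ to $r_j$. Whenever the condition of a move holds, the number of players who want to make it is $N$ times the stated rate, up to an additive $O(1)$.

| name | moves and their conditions | rate of each move |
|---|---|---|
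| $A$-out | $1\to2$ if $h_1\ge2,\ h_2\le2$;  $2\to1$ if $h_2\ge2,\ h_1\le2$ | $x$ |
| $A$-in | $2\to1$ if $h_1=0,\ h_2\ge1$;  $1\to2$ if $h_2=0,\ h_1\ge1$ | $R-x$ |
| $B$-out | $2\to3$ if $h_2=3,\ h_3\le2$;  $3\to2$ if $h_3=3,\ h_2\le2$ | $15-y$ |
| $B$-in | $3\to2$ if $h_2\le1,\ h_3\ge1$;  $2\to3$ if $h_3\le1,\ h_2\ge1$ | $y$ |
| $C$-out | $3\to4$ if $h_3\ge2,\ h_4\le2$ | $1/a$ |
| $C$-in | $4\to3$ if $h_3=0,\ h_4\ge1$ | $1$ |

An $A$-in move increases $X$ by one and an $A$-out move decreases it by one. A $B$-out move increases $Y$ by one and a $B$-in move decreases it by one.

### 5.2 Properties of the Frozen Chain

Let $D=[a,R]\times[1,15]$. For fixed $(x,y)\in D$, the *frozen chain* is the continuous-time Markov chain on $H$ with the rates above. We call $A$-out, $B$-in and $C$-out moves *safe*. Their rates are at least $1/a$ throughout $D$. The total rate of all $B$- and $C$-moves is at most $32$ in every state.

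Let $P=\{h\in H:h_1,h_2\ge1\}$ and $h^*=(1,1,1,3)$.

**Lemma 9.** *From every state of $H$, the state $h^*$ can be reached by safe moves. From a state of $P$, it can be reached by safe moves without leaving $P$.*

*Proof.* Starting in $P$, apply the following safe moves as long as possible:

* $1\to2$ if $h_1\ge2$ and $h_2\le2$;
* $2\to3$ if $h_2\ge2$ and $h_3\le1$;
* $3\to4$ if $h_3\ge2$ and $h_4\le2$.

They preserve $P$, and the process ends because they all go to the right. In the final state, $h_3\ge2$ would force $h_4=3$ and hence a sum of at least $7$. So $h_3\le1$. This forces $h_2=1$, and then $h_1=1$. The final state is therefore $h^*$.

Now consider a state outside $P$. If $h_1+h_2\ge2$, an $A$-out move leads into $P$. If $h_1+h_2\le1$, then $h_3\ge2$, and the $B$-in move $3\to2$ increases $h_1+h_2$. ∎

Thus the frozen chain has a single recurrent class and a unique stationary distribution $\pi$. A safe move is possible in every state, including $h^*$.

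The *flux* of a transition is its rate times the stationary probability of the state in which it starts. We use repeatedly that the flux into a set of states equals the flux out of it. Let $g_X(x,y)$ be the total flux of $A$-in moves minus that of $A$-out moves. Let $g_Y(x,y)$ be the total flux of $B$-out moves minus that of $B$-in moves.

**Lemma 10.** *There is an integer $a\geq1$ such that $g_Y(x,y)>0$ for all $R\ge2a$, $x\in[a,R]$ and $y\in[1,2]$.*

*Proof.* Otherwise there is a sequence of counterexamples with $a\to\infty$, and hence $x\to\infty$. Passing to a subsequence, we may assume that the stationary distributions converge to a distribution $\bar\pi$.

A *fiber* is the set of states with given values of $h_3$ and $h_4$. Let $Z$ be the set of states outside $P$ with $h_1+h_2\ge2$.

No $A$-move ends in $Z$, so the flux into $Z$, and hence out of $Z$, is at most $32$. From every state of $Z$, an $A$-out move leads into $P$. Hence $\pi(Z)\le32/x$, and so $\bar\pi(Z)=0$.

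In $P$, no $A$-in move is possible. The $A$-out moves link the states of $P$ in a fiber to a path, and each edge of this path has rate $x$ in both directions. The balance equation of a state $h\in P$ therefore gives
$$x\sum_{h'}\bigl(\pi(h')-\pi(h)\bigr)=O(1),$$
where $h'$ ranges over the neighbors of $h$ on its path. The constant is absolute, because the remaining terms come from $B$-moves, $C$-moves and the flux out of $Z$. Dividing by $x$ and passing to the limit, we conclude:

> (∗) $\bar\pi$ vanishes on $Z$ and is constant on the states of $P$ in each fiber.

Next we show by induction on $h_3$ that every fiber with $h_4\ge1$ has $\bar\pi$-measure zero. The flux of $C$-in moves equals the flux of $C$-out moves, which is at most $1/a$. This settles the case $h_3=0$.

Let $h_3\ge1$, and assume that the fiber $(h_3-1,h_4)$ has measure zero. It is left only by $B$- and $C$-moves, so the flux into it tends to zero. Every state of the fiber $(h_3,h_4)$ with $h_2\le1$ has a $B$-in move into it, of rate at least $1$. So all these states have measure zero. Put $s=6-h_3-h_4\le4$. If $s\le1$, these states form the whole fiber. Otherwise they include the state $(s-1,1,h_3,h_4)\in P$, and (∗) completes the induction.

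Hence $\bar\pi$ is supported on the states of $P$ with $h_4=0$. If $h_3=3$, a $B$-out move is possible in each such state. If $h_3\le2$, the fiber has at most three states in $P$. One of them has $h_2=3$ and thus permits a $B$-out move. By (∗), a $B$-out move is possible with $\bar\pi$-probability at least $1/3$.

Its rate is at least $13$, while the total rate of $B$-in moves is at most $2y\le4$. Along our sequence we obtain $\liminf g_Y\ge13/3-4>0$, a contradiction. ∎

We fix this value of $a$.

**Lemma 11.** *There is an integer $R\ge2a$ such that $g_X(x,y)>0$ for all $x\in[a,2a]$ and $y\in[1,15]$.*

*Proof.* An $A$-in move is possible precisely in the set $G$ of states in which exactly one of $h_1$ and $h_2$ is zero. Let $G_1\subseteq G$ be the set of states with $h_1+h_2=1$. Every state of $P$ is left at rate at most $\Lambda=4a+32$. The same bound holds for the rate at which the set $G_1$ is left, since $A$-moves preserve it.

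From every $h\notin G$, a path of at most $|H|$ safe moves leads to $G_1$ and has all its intermediate states in $P$. Indeed, if $h\in P$, we follow Lemma 9 to $h^*$ and then move to $(1,0,2,3)$. The only other state outside $G$ is $(0,0,3,3)$, from which we move to $(0,1,2,3)$.

Flux balance along this path gives $\pi(G_1)\ge(a\Lambda)^{-|H|}\pi(h)$. Summing over $h\notin G$, we find that $\pi(G)\ge\gamma$ for some $\gamma>0$ that depends only on $a$. Hence
$$g_X(x,y)\ge(R-2a)\gamma-4a,$$
which is positive for large $R$. ∎

We fix this value of $R$. From now on, all constants may depend on $a$ and $R$, but not on $N$.

### 5.3 Analyzing the Convergence Time

*Proof of Theorem 8.* As long as $(x,y)\in D$, a safe move is possible, so the number $U$ of unsatisfied players is $\Theta(N)$. In particular, the state is not an equilibrium. It therefore suffices to show that $(x,y)$ stays in $D$ for exponentially many steps.

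For $z=(x,y)\in D$, let $Q_z$ be the generator of the frozen chain. Let $f_z(h)$ be the total rate of $A$-in moves in $h$ minus the total rate of $A$-out moves in $h$. Consider the linear system
$$f_z(h)+(Q_z\phi_z)(h)=m\quad(h\in H),\qquad \phi_z(h^*)=0$$
in the unknowns $\phi_z\in\mathbb R^H$ and $m\in\mathbb R$.

Averaging with respect to $\pi$ shows that any solution has $m=g_X(z)$. In the homogeneous system, the same averaging gives $m=0$. Then $\phi_z$ is constant, because there is a single recurrent class, and so $\phi_z=0$. Thus the system is nonsingular for every $z\in D$.

By Cramer's rule and the compactness of $D$, the functions $\phi_z(h)$ and $g_X(z)$ are bounded and Lipschitz continuous in $z$. We extend $\phi_z$ to all $z\in\mathbb R^2$ by projecting $z$ to the nearest point of $D$.

Let $\tilde X=X+\phi_z(h)$. It differs from $X$ by $O(1)$, so its increments are bounded. A move changes $z$ by $O(1/N)$. Hence, in a state with $z\in D$, the expected increment of $\tilde X$ in one step is
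$$\frac{N\bigl(f_z(h)+(Q_z\phi_z)(h)\bigr)+O(1)}{U}=\frac{Ng_X(z)+O(1)}{U}.$$
By Lemma 11 and compactness, for large $N$ this is at least a positive constant whenever $z\in D$ and $X\le4aN$.

In the same way, Lemma 10 yields a variable $\tilde Y=Y+O(1)$ whose expected increment is at least a positive constant whenever $z\in D$ and $Y\le4N$.

For a small constant $\eta>0$, define
$$V=e^{\eta(4aN-\tilde X)}+e^{\eta(4N-\tilde Y)}.$$
Consider one step from a state with $z\in D$. If $X\le4aN$, the first term does not increase in expectation. This follows from the positive drift, the bounded increments and the inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$. If $X>4aN$, the first term is $O(1)$ both before and after the step. The second term behaves in the same way. So the expected increment of $V$ is at most a constant.

Initially $V=O(1)$. Let $\tau_D$ be the first step after which $z\notin D$. Then
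$$\mathbb E\bigl[V_{\min(t,\tau_D)}\bigr]=O(t+1).$$

The inequalities $x\le R$ and $y\le15$ always hold. So at time $\tau_D$ we have $X<2aN$ or $Y<2N$, and hence $V=\Omega(e^{2\eta N})$. Markov's inequality gives
$$\Pr[\tau_D\le t]=O\bigl((t+1)e^{-2\eta N}\bigr).$$
Taking $t=\lfloor e^{\eta N}\rfloor$ and recalling that $n=\Theta(N)$ completes the proof. ∎

Since best responses cannot cycle with two resources, three is the only number of resources for which we do not know whether random cycling can cause exponential convergence time. We also leave open whether the bound in Theorem 6 can be lowered to $O(n^2)$.

## References

[1] H. Ackermann and H. Röglin. On the convergence time of the best response dynamics in player-specific congestion games. arXiv:0805.1130, 2008.

[2] H. Ackermann, H. Röglin, and B. Vöcking. Pure Nash equilibria in player-specific and weighted congestion games. *Theoretical Computer Science* 410, 2009.

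[3] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[4] M. Gairing, B. Monien, and K. Tiemann. Routing (un-)splittable flow in games with player-specific linear latency functions. In *Proc. ICALP*, 2006.

[5] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.

[6] S. Ieong, R. McGrew, E. Nudelman, Y. Shoham, and Q. Sun. Fast and compact: A simple class of congestion games. In *Proc. AAAI*, 2005.

[7] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing* 18, 1989.

[8] Y. Kifer. Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging. arXiv:0710.2405, 2007.

[9] M. Mavronicolas, I. Milchtaich, B. Monien, and K. Tiemann. Congestion games with player-specific constants. In *Proc. MFCS*, LNCS 4708, 633–644, 2007.

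[10] N. D. Mermin and H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Physical Review Letters* 17, 1966.

[11] I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior* 13, 111–124, 1996.

[12] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2, 1973.
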